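# Predefined Regularization Schedules for the Asynchronous Augmented Kaczmarz Algorithm: The Optimal Worst-Case Rate Is Root-Exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much can be gained by varying the parameter $\lambda$ in the asynchronous Kaczmarz algorithm of Yin and Wang, which treats an inconsistent system through the equations $Ax+\lambda y=b$. We consider predefined schedules, which depend neither on $b$ nor on the sampled rows. Suppose that $N$ agents hold the same system and sample its rows uniformly, and that the matrix is generic and sufficiently tall, with $m$ unit rows and smallest singular value $\sigma$. Put $\beta=\log(1+\sigma^2)/m$. For large $K$, every predefined choice of $\lambda$, of step sizes in $[0,1]$, and of averaging weights and delays leaves a worst-case expected error of at least $N^{-1}e^{-3\sqrt{\beta K}}$ after $K$ rounds. Alternating between two values of $\lambda$ achieves $e^{-\sqrt{\beta K}/3}$, so the exponent is sharp up to an absolute factor. Alternation also gives root-exponential accuracy for arbitrary row partitions under connected, doubly stochastic communication without delays. For one agent with unit steps in the first setting, we find the optimal rates of nonincreasing schedules and of schedules that must be accurate at every round. In particular, decreasing $\lambda$ improves on the best constant value by at most a constant factor.

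## 1. Introduction

Projection methods allow a network of agents to solve $Ax=b$ when each agent knows only some of the rows. An agent averages the estimates it receives and projects the result onto its own equations. For consistent systems, Mou, Liu and Morse proved exponential convergence under synchronous [2] and asynchronous [3] communication. Strohmer and Vershynin [4] gave the corresponding rate for randomly chosen rows.

For inconsistent systems, Yin and Wang [1] run an asynchronous randomized block Kaczmarz method on $Ax+\lambda y=b$. Each agent keeps its entries of $y$ private, so no extra communication is needed. For one agent, this device goes back to Herman, Lent and Hurwitz [5], and randomized forms are analyzed in [6,7]. A fixed $\lambda$ leads to a ridge solution rather than the least-squares solution. Yin and Wang list this bias as a limitation. They suggest varying $\lambda$ during the run, either by a prescribed decay or in response to the residual.

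Other treatments of inconsistency are well studied. Underrelaxation [8], scheduled learning rates [9,10] and tail averaging [11] remove the error of the plain Kaczmarz method, with guarantees of order $K^{-1/2}$ in the randomized case. Exponential convergence is possible if one also uses columns [12], adds control variates [13], or recenters the regularizer [14]. Known lower bounds do not decide whether a schedule for $\lambda$ can do as well. Finite-sum lower bounds [15] allow exponential convergence, and the bound of [11] needs the number of rows to grow with $K$. We know of no earlier analysis of the augmented iteration with varying $\lambda$.

This paper settles the question for predefined schedules. Its contributions are as follows.

Firstly, an error of order $N^{-1}e^{-3\sqrt{\beta K}}$ is shown to be unavoidable on a fixed generic tall matrix with unit rows and uniform sampling. This holds although every agent has all the data, and each may use its own parameters, step sizes in $[0,1]$, averaging weights and delays.

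Secondly, a schedule with two values of $\lambda$ matches the exponent up to an absolute factor. Such schedules also remove the bias for arbitrary partitions under balanced communication without delays. They need no additional variables.

Thirdly, for one agent with unit steps, sharp rates are obtained for nonincreasing schedules and for accuracy at every round.

Finally, an example with one agent and three equations shows that the root-exponential barrier also holds with constant probability.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\log$ is the natural logarithm, and $x^*=A^\dagger b$. The rows of $A\in\mathbb R^{m\times n}$ are $a_i^T$, and their span is $\mathrm{Row}(A)$.

Section 2 describes the algorithm, Section 3 states the main results, Section 4 gives the example, and Section 5 concludes. The proofs are in the Appendix.

## 2. Algorithm

### 2.1 The Augmented Iteration

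Agent $j\in\{1,\dots,N\}$ holds some equations, an estimate $x_j\in\mathbb R^n$, and a vector $y_j$ with one entry per local equation. Initially $x_j(0)=0$ and $y_j(0)=0$. In round $k\ge1$ the agent forms a convex combination of earlier estimates,
$$
w_j(k)=\sum_{l=1}^N\sum_{t<k}W_{jl}(k,t)\,x_l(t).
$$
It draws a set $\mathcal J$ of its rows, independently of all other draws. With $\lambda=\lambda_j(k)>0$ and step size $\omega=\omega_j(k)\in[0,1]$, it computes
$$
\begin{aligned}
\alpha&=\omega\,(A_{\mathcal J}A_{\mathcal J}^T+\lambda^2I)^{-1}\big(b_{\mathcal J}-A_{\mathcal J}w_j(k)-\lambda y_{j,\mathcal J}(k-1)\big),\\
x_j(k)&=w_j(k)+A_{\mathcal J}^T\alpha,\qquad y_{j,\mathcal J}(k)=y_{j,\mathcal J}(k-1)+\lambda\alpha .
\end{aligned}\tag{1}
$$
The other entries of $y_j$ are unchanged. For $\omega=1$, this is the explicit update for inconsistent systems in [1].

The asynchronous timing of [1] is a special case. Let a round last as long as the shortest local iteration, and assign each iteration to the round in which it ends. An agent that completes no iteration has $\omega=0$ and $w_j(k)=x_j(k-1)$.

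### 2.2 Predefined Schedules

A *predefined schedule* is a deterministic choice of all $W_{jl}(k,t)$, $\lambda_j(k)$ and $\omega_j(k)$. It may depend on the matrix and on the horizon $K$, but not on $b$ or the draws.

An *alternating schedule* uses two values of $\lambda$ in turn, in phases of lengths $T_1,T_2,\dots$. For a horizon $K$, the last phase that fits completely is prolonged to round $K$.

## 3. Main Results

### 3.1 Data and Communication

The lower bound is proved in a setting where no agent lacks information.

**Assumption 1.** Every agent holds the same system $(A,b)$, whose $m$ rows have unit norm. Each draw is a single uniformly random row. Some left singular vector $u$ for the smallest nonzero singular value $\sigma$ has at least $\mathrm{rank}(A)+3$ nonzero entries.

The last condition implies $m\ge4$. It holds whenever $m\ge2n+2$ and any $n$ rows are independent, since $u$ then has at most $n-1$ zero entries. Under Assumption 1, define
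$$
\beta=\frac{\log(1+\sigma^2)}m,\qquad
\mathcal E(K)=\sup_{b:\ \|x^*\|\le1,\ \|b-Ax^*\|\le1}\mathbb E\|x_1(K)-x^*\| .
$$

The next setting allows an arbitrary distribution of the data.

**Assumption 2.** The rows of $(A,b)$, with $A\neq0$, are partitioned among the agents. They use a common $\lambda$ in each round, and step sizes in $\{0,1\}$. There are $\delta_0>0$ and $B\ge1$ such that:

1. There are no delays. Each matrix $W(k,k-1)$ is doubly stochastic, with positive diagonal and nonzero entries at least $\delta_0$.
2. In any $B$ consecutive rounds, the union of the communication graphs is strongly connected and every agent takes a step with $\omega=1$.
3. Each draw contains any given local row with probability at least $\delta_0$.

### 3.2 The Optimal Rate

**Theorem 1.** *Under Assumption 1, there is $K_0$, depending only on $A$, such that for all $K\ge K_0$, all $N$ and all predefined schedules,*
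$$
\mathcal E(K)\ge\frac1N\,e^{-3\sqrt{\beta K}} .
$$

The proof bounds the mean error over two fixed right-hand sides. By conditioning, it therefore covers random schedules that are independent of $b$ and of the draws. Examples with any block size $p$ follow by replacing each row $a_i^T$ with the block $a_i^T\otimes I_p$.

**Theorem 2.** *(i) Under Assumption 1, let agent 1 work alone with $\omega=1$. Let it alternate between $\lambda=1$ and $\lambda=3m$, with $T_p=\lceil pm\log(1+\sigma^2)\rceil$. Then, for all large $K$,*
$$
\mathcal E(K)\le e^{-\sqrt{\beta K}/3}.
$$
*(ii) Under Assumption 2, alternate between any two distinct positive values of $\lambda$, with $T_p=p$. There are $C,\gamma_0>0$, independent of $K$, such that $\mathbb E\|x_j(K)-x^*\|\le Ce^{-\gamma_0\sqrt K}$ for every agent $j$.*

Under Assumption 1 with $N$ fixed, the optimal number of rounds for accuracy $\varepsilon\to0$ is thus
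$$
\Theta\!\left(\frac{m\log^2(1/\varepsilon)}{\log(1+\sigma^2)}\right),
$$
with absolute implied constants.

**Remark.** Under Assumption 2, a constant $\lambda$ gives the limit $(A^TA+N\lambda^2I)^{-1}A^Tb$; see (9). The factor $N$ appears because $y$ is not averaged. In this setting, the error bound of [1, Theorem 3] needs $\sqrt N\lambda$ in place of $\lambda$. No result of [1] is used in our proofs.

### 3.3 Decaying Schedules and Accuracy at Every Round

**Theorem 3.** *Let Assumption 1 hold, with $N=1$ and $\omega=1$.*

*(i) The infimum of $\mathcal E(K)$ over $\lambda_1\ge\dots\ge\lambda_K$ is $\Theta(\log K/K)$. The constant choice $\lambda^2=4m\log K/K$ attains this order.*

*(ii) Every nonincreasing infinite schedule has $\limsup_k k^{1/3}\mathcal E(k)>0$. The schedule $\lambda_k=k^{-1/3}$ has $\mathcal E(k)=O(k^{-1/3})$.*

*(iii) Every infinite schedule has $\limsup_k k\,\mathcal E(k)>0$. Some infinite schedule has $\mathcal E(k)=O(1/k)$.*

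*The implied constants depend on $A$.*

The optimal rates in this setting are therefore:

| Schedule | At a prescribed round $K$ | At every round $k$ |
|---|---|---|
| Nonincreasing | $\log K/K$ | $k^{-1/3}$ |
| Arbitrary | $e^{-\Theta(\sqrt{\beta K})}$ | $1/k$ |

The columns differ because a change of $\lambda$ temporarily raises the error. An alternating schedule is accurate at the ends of its phases.

## 4. An Example

A lower bound on the expected error could be caused by very rare events, such as a row being missed for a long time. The following example shows that the barrier does not depend on them. Consider
$$
x^{(1)}=2,\qquad x^{(1)}=0,\qquad x^{(2)}=0,
$$
whose least-squares solution is $x^*=(1,0)^T$.

**Theorem 4.** *Run (1) on this system with one agent, $\omega=1$ and uniformly drawn single rows. For all sufficiently large $K$ and all predefined $\lambda_1,\dots,\lambda_K$,*
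$$
\mathbb P\big(\|x(K)-x^*\|>e^{-25\sqrt K}\big)>10^{-6}.
$$

The constants have not been optimized.

## 5. Conclusion

Varying $\lambda$ can remove the bias of the augmented Kaczmarz iteration. Under Assumption 1 with a fixed number of agents, the best predefined schedule is root-exponential, and alternation attains the optimal order of the exponent. A prescribed decay gives only polynomial accuracy in the single-agent setting of Theorem 3.

The lower bounds concern iteration (1) with independent draws. They do not cover rules that react to residuals, overrelaxation, or variants that rescale $y$. Whether a practical residual-based choice of $\lambda$ converges exponentially remains open.

## Appendix: Proofs of the Theorems

The proof of Theorem 1 has three steps.

1. If the final error is small, then each iteration either starts near equilibrium or has almost no influence on the output.
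2. Moving between the equilibria of two different values of $\lambda$ takes many iterations.
3. Iterations without influence can be modified almost freely. There are enough of them to construct a trajectory whose error decays slowly.

The first step uses the standard device of exposing one random draw at a time.

We write
$$
c=(1+\lambda^2)^{-1/2},\qquad s=\lambda c,\qquad \mu=1/\lambda,\qquad \nu=\omega s^2 .
$$
Subscripts on these quantities denote rounds, and the agent index is omitted when one agent is under discussion. Under Assumption 1, the constants $C$ and those in $O(\cdot)$ depend only on $A$.

### A.1 State-Space Formulation

Let Assumption 1 hold. Take unit vectors with $Av=\sigma u$ and $A^Tu=\sigma v$, and note that $\sigma^2\le m$. Fix $i_0\in\operatorname{supp}u$. By counting dimensions, there is a unit vector $r$ supported in $\operatorname{supp}u\setminus\{i_0\}$ with
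$$
A^Tr=0,\qquad \sum_{i\in\operatorname{supp}u}r_i/u_i=0 .
$$
Let $\varepsilon\le\mathcal E(K)$ be the mean of the expected errors for $b=Av+r$ and $b=Av-r$. For fixed draws the error vector is linear in $b$. Hence the expected errors for $b=Av$ and for $b=r$ are both at most $\varepsilon$.

Put $d=c(b-Aw)-sy$. If row $i$ is drawn, (1) adds $\omega cd_ia_i$ to $w$ and $\omega sd_i$ to $y_i$. Set
$$
e=v^T(x^*-x),\qquad \bar e=v^T(x^*-w),\qquad \eta=u^Ty .
$$
Since $u^Td=\sigma c\bar e-s\eta$, every agent obeys
$$
e_k=\bar e_k-\sigma c_k\xi_k,\qquad
\eta_k=\eta_{k-1}+s_k\xi_k,\qquad
\xi_k=\frac{\omega_k}m(\sigma c_k\bar e_k-s_k\eta_{k-1})+f_k, \tag{2}
$$
where $f_k=\omega_k(u_id_i-u^Td/m)$. Here $\bar e_k$ is the prescribed convex combination of earlier errors.

Now regard (2) as a linear system with arbitrary inputs $f_{j,k}$, common initial error $e_0$, and $\eta_0=0$. The final error of agent 1 is
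$$
\Gamma e_0+\sum_{j,k}h_{j,k}f_{j,k}, \tag{3}
$$
where $\Gamma$ and $h_{j,k}$ are deterministic. Moreover, (2) is *monotone*: for a fixed input, $e_k$ and $\eta_k$ are nondecreasing functions of $\bar e_k$ and $\eta_{k-1}$. This uses $\omega_k\le1$ and $\sigma^2\le m$.

In the run with $b=r$, define for each agent
$$
Y_k=r^Ty(k),\qquad \bar Y_k=\mathbb EY_k,\qquad
D_k=\mathbb E|c_k-s_kY_{k-1}|,\qquad
\Pi_{t,k}=\prod_{t<l<k}(1-\nu_l/m).
$$

**Lemma 1.** *We have $|\Gamma|\le\varepsilon$. For every agent and every $k\le K$,*
$$
|h_k|\,\omega_kD_k\le C\varepsilon,\qquad
\omega_ts_tD_t\,s_k\Pi_{t,k}\le2m^2D_k\quad(t<k), \tag{4}
$$
$$
\bar Y_k=\bar Y_{k-1}+\frac{\nu_k}m(\mu_k-\bar Y_{k-1}),\qquad
0\le\bar Y_k\le\frac k8,\qquad
|\mu_k-\bar Y_{k-1}|\le\frac{D_k}{s_k}. \tag{5}
$$

*Proof.* Expose the draws round by round, one agent at a time. Suppose that $Z$ is a constant $z_0$ plus a sum of martingale differences. By the conditional Jensen inequality, $|z_0|\le\mathbb E|Z|$, and each difference has expected absolute value at most $2\mathbb E|Z|$.

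The true inputs $f_{j,k}$ are martingale differences. Applying the above to (3) with $b=Av$ gives $|\Gamma|\le\varepsilon$. With $b=r$, it gives $|h_k|\,\mathbb E|f_k|\le2\varepsilon$. In that run,
$$
c_k-s_kY_{k-1}=r^Td=\sum_{i\in\operatorname{supp}u}\frac{r_i}{u_i}\Big(u_id_i-\frac{u^Td}m\Big).
$$
Thus $\omega_kD_k\le C\,\mathbb E|f_k|$, which proves the first part of (4).

Next, write
$$
Y_t=Y_{t-1}+\frac{\omega_ts_t}m(c_t-s_tY_{t-1})+\zeta_t,
$$
where $\zeta_t$ is a martingale difference. Taking expectations proves (5), since $c_ts_t/m\le1/8$. When row $i_0$ is drawn, $Y_t=Y_{t-1}$. Therefore $\mathbb E|\zeta_t|\ge\omega_ts_tD_t/m^2$. The coefficient of $\zeta_t$ in $c_k-s_kY_{k-1}$ is $-s_k\Pi_{t,k}$, which gives the second part of (4). ∎

### A.2 The Time Needed to Change Equilibrium

In this subsection and the next, $K$ is large in terms of $A$, and $L=\sqrt{2\beta K}$. For a given agent, call round $k$

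- *free* if $\omega_kD_k>K^{-12}e^{-L}$;
- *settled* if it is not free and $\omega_k>K^{-5}$;
- *negligible* otherwise.

**Lemma 2.** *Let $k$ be settled, and let $k'$ be the preceding settled round. If there is none, put $k'=0$ and $\mu_0=0$. Then $\mu_k\le K$, and at least one of the following holds.*

*(a) $|\mu_k-\mu_{k'}|\le K^{-4}$.*

*(b) At least $mL/(2s_k^2)$ rounds $t\in(k',k)$ are free and satisfy $s_t\ge(1-K^{-4})s_k$.*

*Proof.* We have $D_k\le K^{-7}e^{-L}$. By (5), $c_k\le s_kK/8+D_k$. Since $c_k+s_k\ge1$, this yields $s_k\ge1/K$. Thus every settled round satisfies $\mu_k\le K$ and $|\mu_k-\bar Y_{k-1}|\le K^{-6}$.

Let $J=\{1\le t<k:\Pi_{t,k}\ge e^{-L}\}$. This is an interval $\{t_1,\dots,k-1\}$, with $t_1=1$ if $k=1$. By (4) and (5),
$$
\nu_t|\mu_t-\bar Y_{t-1}|\le\omega_ts_tD_t\le2m^2K^{-6}\qquad(t\in J). \tag{6}
$$
Summing the increments in (5) gives
$$
\bar Y_{t-1}=\mu_k+O(K^{-5})\qquad(t_1\le t\le k).
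$$
If $k'\ge t_1$, take $t=k'$ to obtain (a). If $k'=0$ and $t_1=1$, then $\bar Y_0=0$ gives (a).

In the remaining case, $k'<t_1$ and $t_1>1$. Then
$$
\prod_{t\in J}(1-\nu_t/m)=\Pi_{t_1-1,k}<e^{-L}.
$$
Because $\nu_t/m\le1/4$, it follows that $\sum_{t\in J}\nu_t\ge\frac34mL$.

Let $J'=\{t\in J:\nu_t\ge1/K\}$, so that $\sum_{t\in J'}\nu_t\ge\frac34mL-1$. Rounds in $J'$ are neither settled nor negligible, so they are free. By (6) they satisfy $\mu_t=\mu_k+O(K^{-5})$. Since $|d\log s/d\mu|\le1/2$, we get $s_t=(1+O(K^{-5}))s_k$. Finally, $\nu_t\le s_t^2$ gives $|J'|\ge mL/(2s_k^2)$, which is (b). ∎

### A.3 Proof of Theorem 1

Put $\ell_k=e^{-kL/K}$. For each agent, define $\hat\eta_0=0$ and $\hat\eta_k=\hat\eta_{k-1}+s_k\hat\xi_k$, where
$$
\hat\xi_k=
\begin{cases}
(\ell_{k-1}-\ell_k)/\sigma,&k\text{ free},\\[2pt]
\dfrac{\omega_k}m(\sigma c_k\ell_{k-1}-s_k\hat\eta_{k-1}),&\text{otherwise}.
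\end{cases}
$$

**Lemma 3.** *For all $k\le K$, we have $0\le\hat\eta_k\le CK$ and $\sigma c_k\hat\xi_k\le\ell_{k-1}-\ell_k$.*

*Proof.* In a round that is not free,
$$
\hat\eta_k=\Big(1-\frac{\nu_k}m\Big)\hat\eta_{k-1}+\frac{\nu_k}m\,\sigma\mu_k\ell_{k-1}. \tag{7}
$$
Hence $\hat\eta$ is nonnegative and grows by $O(1)$ per round. We prove by induction that every settled round satisfies
$$
\min(\hat\eta_{k-1},\hat\eta_k)\ge\sigma\ell_{k-1}(\mu_k-kK^{-2}). \tag{8}
$$
By (7), it suffices to bound $\hat\eta_{k-1}$. Let $k'$ be as in Lemma 2. A negligible round multiplies $\hat\eta$ by at least $1-K^{-5}$, so
$$
\hat\eta_{k-1}\ge(1-K^{-4})\Big(\hat\eta_{k'}+\frac1\sigma\sum_{\substack{k'<t<k\\ t\text{ free}}}s_t(\ell_{t-1}-\ell_t)\Big).
$$

In case (a), use $\hat\eta_{k'}\ge\sigma\ell_{k-1}\max(0,\mu_{k'}-k'K^{-2})$ and $\mu_{k'}\le K$. This gives
$$
\hat\eta_{k-1}\ge\sigma\ell_{k-1}(\mu_k-k'K^{-2}-K^{-3}-K^{-4}),
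$$
which implies (8).

In case (b), let $M\ge mL/(2s_k^2)$ be the number of rounds supplied by Lemma 2. The differences $\ell_{t-1}-\ell_t$ decrease with $t$. Their sum over these rounds is therefore at least
$$
\ell_{k-1}(e^{ML/K}-1)\ge\ell_{k-1}\big((1+\sigma^2)^{1/s_k^2}-1\big)\ge\ell_{k-1}\frac{\sigma^2}{s_k^2},
$$
by $L^2=2\beta K$ and Bernoulli's inequality. Consequently,
$$
\hat\eta_{k-1}\ge(1-K^{-4})^2\,\frac{\sigma\ell_{k-1}}{s_k}\ge\sigma\ell_{k-1}(\mu_k-2K^{-3}).
$$
This completes the proof of (8).

The bound on $\sigma c_k\hat\xi_k$ is immediate in free rounds. In settled rounds, (8) gives $\sigma c_k\hat\xi_k\le\ell_{k-1}/K$. In negligible rounds, the same inequality follows from $\omega_k\le K^{-5}$. Finally, $1/K\le1-e^{-L/K}$ for large $K$. ∎

*Proof of Theorem 1.* Run (2) from $e_0=1$ with the deterministic inputs
$$
\hat f_k=\hat\xi_k-\frac{\omega_k}m(\sigma c_k\ell_{k-1}-s_k\hat\eta_{k-1}).
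$$
These inputs are $O(K)$, and they vanish outside free rounds.

We claim that $e_k\ge\ell_k$ and $\eta_k\ge\hat\eta_k$ for every agent. If this holds before round $k$, then $\bar e_k\ge\ell_{k-1}$, whatever the weights and delays are. Monotonicity and Lemma 3 then give
$$
e_k\ge\ell_{k-1}-\sigma c_k\hat\xi_k\ge\ell_k,\qquad \eta_k\ge\hat\eta_k,
$$
which proves the claim.

In free rounds, (4) gives $|h_k|\le C\varepsilon K^{12}e^L$. There are at most $NK$ such terms in (3), so
$$
e^{-L}\le\Gamma+\sum_{j,k}h_{j,k}\hat f_{j,k}\le CNK^{14}e^L\varepsilon .
$$
Since $2L=2\sqrt2\sqrt{\beta K}$ and $2\sqrt2<3$, the theorem follows. ∎

### A.4 Subspace Decomposition

The upper bounds use the classical method of alternating projections [16]. A phase with large $\lambda$ acts much like the restart in iterated Tikhonov regularization or the proximal point method; compare [14].

Suppose that Assumption 2 holds. This includes the case of Assumption 1 with $N=1$ and $\omega=1$. The state $z=(x_1,\dots,x_N,y)$ stays in $\mathrm{Row}(A)^N\times\mathbb R^m$, and we work in this space. Put $r^*=b-Ax^*$ and
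$$
z_\lambda=(x^*,\dots,x^*,r^*/\lambda),\qquad
\mathcal L_\lambda=\{(x,\dots,x,-Ax/\lambda):x\in\mathrm{Row}(A)\}.
$$
Let $Q_\lambda$ be the orthogonal projector onto $\mathcal L_\lambda$. Decompose
$$
z=z_\lambda+g+\Delta,\qquad g\in\mathcal L_\lambda,\quad \Delta\perp\mathcal L_\lambda,
$$
and write $G=(\mathbb E\|g\|^2)^{1/2}$ and $H=(\mathbb E\|\Delta\|^2)^{1/2}$.

**Lemma 4.** *While $\lambda$ is fixed, $g$ is constant, and $T$ rounds multiply $H$ by at most $C_\lambda q_\lambda^T$, with $q_\lambda<1$. Under Assumption 1 with $N=1$ and $\omega=1$, each round multiplies $H$ by at most $(1-s^2/m)^{1/2}$.*

*Proof.* A round consists of averaging followed by orthogonal projections. These maps fix $z_\lambda+\mathcal L_\lambda$ pointwise, and their linear parts have norm at most one. Such a linear map has the same fixed vectors as its adjoint, so it preserves $\mathcal L_\lambda^\perp$. Thus $g$ is constant and $\|\Delta\|$ never increases.

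In any $Bm$ consecutive rounds, all rows are used with probability at least $\delta_0^m$. Consider the product of the linear parts on this event. If it preserves the norm of a vector, then each factor fixes that vector. For averaging, this follows from strict convexity and the positive diagonal, which also force neighbors to agree. By connectivity and the use of all rows, the vector lies in $\mathcal L_\lambda$. The possible products form a compact set, so they contract $\mathcal L_\lambda^\perp$ uniformly. This proves the first statement.

In the single-agent case, the unit normals of the augmented equations are the rows of $(cA\ \ sI)$. They span $\mathcal L_\lambda^\perp$, and their Gram matrix is at least $s^2I$. As in [4], a random projection therefore removes at least $s^2\|\Delta\|^2/m$ from $\|\Delta\|^2$ in expectation. ∎

An orthonormal basis of $\mathcal L_\lambda$ consists of the vectors
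$$
\frac{(\lambda\tilde v,\dots,\lambda\tilde v,-\tilde\sigma\tilde u)}{\sqrt{N\lambda^2+\tilde\sigma^2}},
$$
where $(\tilde\sigma,\tilde u,\tilde v)$ runs over the singular triples with $\tilde\sigma>0$. Starting from zero with constant $\lambda$, the limit of each $x_j$ is thus
$$
x^*-\sum\frac{N\lambda^2}{N\lambda^2+\tilde\sigma^2}\,\tilde v\tilde v^Tx^*=(A^TA+N\lambda^2I)^{-1}A^Tb. \tag{9}
$$

The vector $(0,r^*)$ is orthogonal to every $\mathcal L_\lambda$. Changing $\lambda$ to $\lambda'\ne\lambda$ therefore changes the decomposition to
$$
g'=Q_{\lambda'}(g+\Delta),\qquad
\Delta'=(I-Q_{\lambda'})(g+\Delta)+(\mu-\mu')(0,r^*). \tag{10}
$$
The basis above also gives
$$
\|Q_{\lambda'}Q_\lambda\|=\max_{\tilde\sigma>0}\frac{N\lambda\lambda'+\tilde\sigma^2}{\sqrt{(N\lambda^2+\tilde\sigma^2)(N\lambda'^2+\tilde\sigma^2)}}<1. \tag{11}
$$

### A.5 Proof of Theorem 2

Choose $\theta<1$ that is at least the norm in (11), and such that $q_\lambda^{T_p}\le\theta^p$ for both parameter values and all $p$. This is possible when $T_p=p$. Let $G_p,H_p$ refer to the end of phase $p$. By (10) and Lemma 4,
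$$
G_{p+1}\le\theta G_p+H_p,\qquad H_{p+1}\le C\theta^p(1+G_p+H_p).
$$
Hence $V_p=G_p+H_p/\theta$ satisfies $V_{p+1}\le\theta V_p+C\theta^p(1+V_p)$. Dividing by $\theta^{p+1}$ and using $\sum_p\theta^p<\infty$ gives $V_p=O(p\theta^p)$. The expected error of each agent is at most $V_p$. For $T_p=p$, there are $\sqrt{2K}+O(1)$ complete phases, which proves (ii).

For (i), take $N=1$, $\lambda=1$ and any $\lambda'\ge3m$. With $\tau=\tilde\sigma^2\le m$, the quotient in (11) is at most
$$
\frac{1+\tau/(3m)}{\sqrt{1+\tau}}\le(1+\tau)^{-1/4}.
$$
Indeed, $(1+\tau)^{1/4}\ge1+\tau/(3m)$ holds at $\tau=0$ and $\tau=m$, and by concavity between them. Lemma 4 gives the factor $q=e^{-1/(4m)}$ per round, because $s^2\ge1/2$. So we may take
$$
\theta=(1+\sigma^2)^{-1/4}. \tag{12}
$$
The number of complete phases is $\sqrt{2K/(m\log(1+\sigma^2))}+O(1)$. Thus $\mathcal E(K)=O(\sqrt K\,e^{-\sqrt{\beta K/8}})$, and (i) follows from $\sqrt8<3$. ∎

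### A.6 Proof of Theorem 3

**Lower bounds.** Let $(e_k,\eta_k)$ solve (2) with $e_0=1$ and zero inputs. Then $0<e_k\le\mathcal E(k)$. For horizon $k$, the last coefficient in (3) is $h_k=-\sigma c_k$. Lemma 1 therefore gives
$$
c_k^2\,|1-\lambda_k\bar Y_{k-1}|\le C\mathcal E(k). \tag{13}
$$

Suppose first that $\lambda_k$ is nonincreasing. A step multiplies $\sigma e-\lambda\eta$ by $1-(\sigma^2c^2+s^2)/m\ge0$ and preserves $e+\sigma\mu\eta$. Lowering $\lambda$ decreases neither quantity. Hence $\sigma e_k\ge\lambda_k\eta_k$, $\eta_k\ge\eta_1>0$ and $e_k+\sigma\mu_k\eta_k\ge1$. It follows that
$$
\mathcal E(k)\ge\max\Big\{\frac{\lambda_k^2}{\lambda_k^2+\sigma^2},\ \frac{\lambda_k\eta_1}\sigma\Big\}. \tag{14}
$$

*(i)* By (14), we may assume $\lambda_K^2<\log K/(4K)$, so that $\mu_K\ge1$. In (5), $\bar Y_t\le\mu_K$ and each increment is at most $1/8$. When $\bar Y_{t-1}\ge\mu_K/2$, a positive increment requires $\mu_t\ge\mu_K/2$. Since $m\ge4$, the increment is then at most $\lambda_K^2(\mu_K-\bar Y_{t-1})$. Induction gives
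$$
\mu_K-\bar Y_t\ge\tfrac14\mu_K(1-\lambda_K^2)^t .
$$
Thus $1-\lambda_K\bar Y_{K-1}\ge\frac14K^{-1/2}$, and (13) proves the bound.

*(ii)* Suppose that $\mathcal E(k)=o(k^{-1/3})$. By (14) and (13), both $\lambda_k$ and $1-\lambda_k\bar Y_{k-1}$ are $o(k^{-1/3})$. Then (5) gives $\bar Y_k-\bar Y_{k-1}=o(k^{-2/3})$, so $\bar Y_k=o(k^{1/3})$. Hence $\lambda_k\bar Y_{k-1}\to0$, a contradiction.

*(iii)* For any schedule, put $\underline e_k=\min_{t\le k}e_t>0$. Comparing (2) with (5) shows by induction that $\eta_k\ge\sigma\underline e_k\bar Y_k$. Therefore
$$
e_k\ge\underline e_{k-1}\Big(1-\frac{\sigma^2}mc_k^2(1-\lambda_k\bar Y_{k-1})\Big)\ge\underline e_{k-1}\big(1-C\mathcal E(k)\big).
$$
If $\mathcal E(k)=o(1/k)$, then $\underline e_k\ge k^{-o(1)}$. This contradicts $\underline e_k\le\mathcal E(k)$.

**Upper bounds.** Put $\chi=\|Q_{\lambda'}-Q_\lambda\|$. The basis in A.4 shows that $\chi\le C\min(|\lambda-\lambda'|,|\mu-\mu'|)$. By (10), a change of parameter gives
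$$
G'\le G+\chi H,\qquad H'\le H+\chi G+|\mu-\mu'|. \tag{15}
$$

*(i)* By (9), the $x$-part of $g$ has norm at most $\lambda^2/\sigma^2$. Initially $H=O(\sqrt K)$, and Lemma 4 multiplies it by $e^{-Ks^2/(2m)}=O(K^{-2})$. The error is thus $O(\log K/K)$.

*(ii)* Here $\sum_k\chi_k<\infty$ and $\mu_k-\mu_{k-1}\le\lambda_k^2$. Each projection multiplies $H$ by at most $1-\lambda_k^2/(4m)$. By (15), $\max(G,H,4m)$ grows by a factor of at most $1+\chi_k$ in round $k$, so it is bounded. Hence $r^*-\lambda_ky(k-1)$ is $O(\lambda_k)$ in root mean square. Now
$$
x(k)-x^*=(I-c_k^2a_ia_i^T)(x(k-1)-x^*)+c_k^2a_i\big(r_i^*-\lambda_ky_i(k-1)\big).
$$
Since $c_k^2\ge1/2$, the first term has mean square at most $1-\sigma^2/(2m)$ times that of the previous error. The second term is $O(k^{-1/3})$ in root mean square. Summing the resulting geometric recursion gives $\mathcal E(k)=O(k^{-1/3})$.

*(iii)* Take $\theta$ from (12) and $q=e^{-1/(4m)}$. Let phase $p$ have length $T=T_p=\lceil3m\theta^{-p/2}\rceil$, and use $\lambda=T/t$ in its $t$-th round.

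Let $G,H$ refer to the state just before the phase, decomposed with $\lambda=1$, and put $R=1+G+H$. After the first round, $G_{(1)}\le\theta G+H$ and $H_{(1)}\le R$. For $t\ge2$, (15) and Lemma 4 give
$$
G_{(t)}\le G_{(t-1)}+\frac CTH_{(t-1)},\qquad
H_{(t)}\le q\Big(H_{(t-1)}+\frac CT(1+G_{(t-1)})\Big).
$$
Adding these inequalities shows that $1+G_{(t)}+H_{(t)}\le CR$ throughout the phase. Substituting back yields
$$
H_{(t)}\le CR\,(q^t+1/T),\qquad G_{(t)}\le\theta G+H+CR/T .
$$
So the value $V_p$ of $G+H/\theta$ at the end of phase $p$ satisfies $V_p\le\theta V_{p-1}+C(1+V_{p-1})/T_p$. This gives $V_p=O(1/T_p)$, and hence $G_{(t)}=O(1/T_p)$ during phase $p$.

The vector $\Delta$ is a combination of the normals, so its $x$-part is $\mu A^T$ times its $y$-part. Its contribution to the error is therefore $O((t/T)H_{(t)})=O(1/T_p)$. Every round $k$ of phase $p$ satisfies $k=O(T_p)$, so $\mathcal E(k)=O(1/k)$. ∎

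### A.7 Proof of Theorem 4

Row 3 never changes the state. Use the state $z=(x^{(1)},-y_1,-y_2)$, with coordinates indexed by $0,1,2$, and write $\lambda_t=\tan\phi_t$ with $0<\phi_t<\pi/2$. The normals are $n_{t,1}=(c_t,-s_t,0)$ and $n_{t,2}=(c_t,0,-s_t)$. The linear part $P_t$ of round $t$ is $I-n_{t,i}n_{t,i}^T$ or $I$, and its entries are nonnegative. Put
$$
\psi_t=P_{t+1}\cdots P_K(1,0,0)^T,\qquad \rho=e^{-2\sqrt K}.
$$
Changing each angle by at most $K\rho^2$ changes any such product by $O(K^2\rho^2)$.

Let $z_t$ and the residuals $d_{t,i}$ refer to the right-hand side $(1,-1,0)$. With $Y=(y_1-y_2)/2$, we have
$$
\tfrac12(d_{t,1}-d_{t,2})=c_t-s_tY_{t-1},\qquad |Y_{t-1}|\le\|z_{t-1}\|\le K .
$$
By linearity, the error in the theorem is $|z_K^0-\psi_0^0|$. Exchanging rows 1 and 2 in all draws negates $z_K^0$ and preserves $\psi_0^0$. This symmetry also shows that $|d_{t,1}|$ and $|d_{t,2}|$ have the same law.

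Suppose the theorem fails for a large $K$. Then $|z_K^0|$ and $\psi_0^0$ are both at most $\rho^{12}/2$, except with probability at most $2\cdot10^{-6}$.

**Step 1: changing one draw.** Let $\Phi$ be a fixed affine function of $z_k$, where $k\ge t$. Let $\psi$ be its gradient with respect to $z_t$. Replacing row 3 by row $i\in\{1,2\}$ in round $t$ changes $\Phi$ by $d_{t,i}\langle\psi,n_{t,i}\rangle$. Hence
$$
\mathbb P\big(|d_{t,i}\langle\psi,n_{t,i}\rangle|>2\tau\big)\le3\,\mathbb P(|\Phi|>\tau). \tag{16}
$$
The two factors are independent, since one depends on earlier draws and the other on later draws.

Taking $\Phi=z_K^0$ shows that every round has at least one of two types:

- *forward*: $\mathbb P(|d_{t,1}|>\rho^6)\le1/200$;
- *backward*: $\mathbb P(|\langle\psi_t,n_{t,1}\rangle|>\rho^6)\le1/200$.

Let $t_0$ be the largest $t\ge0$ with $\mathbb P(\psi_t^0<\rho)>1/10$. It exists, and $t_0<K$. From now on, consider only rounds in $(t_0,K]$.

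A forward round has $c_t\le s_tK+\rho^6$, so $s_t\ge1/(2K)$. A backward round has $c_t\rho\le s_t+\rho^6$. Thus every round has $s_t\ge\rho/2$.

**Step 2: backward rounds.** If $t$ and $t+1$ are backward, then $|\phi_t-\phi_{t+1}|\le\rho^2$.

Indeed, with positive probability, row 3 is drawn in round $t+1$, both inner products are at most $\rho^6$ in absolute value, and $\psi_t^0\ge\rho$. On this event $\psi_t=\psi_{t+1}$. Eliminating $\psi_t^1$ gives $\rho\,|\sin(\phi_t-\phi_{t+1})|\le2\rho^6$.

**Step 3: forward rounds.** Let $k$ be forward. We claim that, for $t<k$ with $c_k^{2(k-1-t)}\ge\rho$,
$$
\mathbb P(|d_{t,1}|>2\rho^3)\le0.06,\qquad |\phi_t-\phi_{t+1}|\le\rho^2. \tag{17}
$$
We use downward induction on $t$. The function $\Phi=c_k-s_kY_{k-1}$ satisfies $\mathbb P(|\Phi|>\rho^6)\le0.01$. Its gradient is $s_k\tilde\psi/2$, where
$$
\tilde\psi=P_{t+1}\cdots P_{k-1}(0,1,-1)^T .
$$

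For a constant angle, the first projection maps $(0,1,-1)$ to $(cs,c^2,-1)$ or to $(-cs,1,-c^2)$. Each later switch between rows 1 and 2 maps one of these vectors to $c^2$ times the other. By the induction hypothesis, the angles involved are within $K\rho^2$ of $\phi_k$. So, for all draws,
$$
|\tilde\psi^1-\tilde\psi^2|\ge\rho-O(K^2\rho^2)\ge\rho/2 .
$$
Consequently,
$$
\max_i|\langle s_k\tilde\psi/2,n_{t,i}\rangle|\ge s_ks_t\rho/8\ge\rho^3 .
$$
For at least one $i$, the inner product is at least $\rho^3$ in absolute value with probability at least $1/2$. Independence and (16) now give the first part of (17).

Since $4\cdot0.06<1/3$, with positive probability row 3 is drawn in round $t$ and the four residuals $d_{t,i},d_{t+1,i}$ are all at most $2\rho^3$ in absolute value. Eliminating $Y_{t-1}=Y_t$ gives $|\sin(\phi_t-\phi_{t+1})|\le4\rho^3$. This completes (17).

**Step 4: contraction is too slow.** Call $t$ a *jump* if $|\phi_t-\phi_{t+1}|>\rho^2$. At a jump, $t+1$ is not forward by (17), so it is backward. By Step 2, $t$ is then forward.

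Cut $(t_0,K]$ after every jump, and consider a resulting piece $(t,k]$. There are three cases.

- If $k$ is not forward, then $k=K$ and $c_K\le\rho^6$. So $s_k^4\ge1/2$.
- If $k$ is forward and $t=t_0$, then $s_k^4\ge(2K)^{-4}$.
- Otherwise, $k$ is forward and $t$ is a jump, so (17) forces $c_k^{2(k-1-t)}<\rho$. Thus $(k-t)\lambda_k^2>2\sqrt K$, and $s_k^4\ge e^{-2\mu_k^2}\ge e^{-(k-t)/\sqrt K}$.

For a constant angle, every product of the matrices $P_t$ has top-left entry at least $s^4$. To see this, suppose that row 1 is used before row 2, the other case being symmetric. The vector $(1,0,0)$ first becomes $(s^2,cs,0)$. When row 2 is used, it becomes
$$
(s^4,cs,cs^3)\ge s^3(s,c,c).
$$
All later factors are nonnegative and fix $(s,c,c)$.

Replace the angles in each piece by the last angle of that piece, and multiply the bounds. For all draws,
$$
\psi_{t_0}^0\ge\tfrac12(2K)^{-4}e^{-\sqrt K}-O(K^2\rho^2)>\rho .
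$$
This contradicts the definition of $t_0$. ∎
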